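# WEAK MATCHING AND STRONG LEARNING IN DATA-GENERATING EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## Summary

An *i.i.d.* sample of size $n$ is compared in Kolmogorov distance with $N$ independent samples of the same size from a black box, and the input producing the best match estimates $\theta$. The available error bound is in Kolmogorov distance, and its stochastic term grows with $N$. It is shown here that, with suitably replicated inputs, the same estimate attains *minimax rates in the $L_1$ and Hellinger distances* over several standard classes of densities. For $\beta$-Hölder densities on $[0,1]$ and a budget $N$ exceeding a power of $n$, a suitable design has $L_1$-risk of order at most $(\ln N)^{-\beta}+n^{-\beta/(2\beta+1)}$. In the worst case, no estimate of $\theta$ using $N$ calls does better. Wolfowitz's estimate, which uses the same distance and *knows* the c.d.fs, can have error of order $n^{-\beta/(2\beta+2)}$. When log-likelihood ratios satisfy a smoothness condition and complex inputs are replicated less often, a Hellinger oracle inequality holds for all large $N$, with a bound free of $N$. With suitable designs, it gives adaptive minimax rates for Hölder densities bounded away from zero on $[0,1]^d$, $d\ge1$.

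*Some key words:* Adaptation; Approximate Bayesian Computation; Data-Generating Experiment; Kolmogorov entropy; Minimax rates; Minimum Matching Distance Estimate

## 1 Introduction

In a Data-Generating Experiment (DGE) the laws $P_\theta$, $\theta\in\Theta$, can be sampled but not evaluated. Yatracos (2021) estimates $\theta$ by the input whose simulated sample is nearest to the data in Kolmogorov distance, $d_K$. With $N$ simulated samples, his bound on the $d_K$-error is a discretization error plus $\sqrt{\ln N/n}$. He notes in Remark 7.5 that this resembles the entropy rate for density estimation in $L_1$ (Yatracos, 1985), and he predicts that more comparisons will give better estimates. Two questions follow. Can matching attain the $L_1$-rates that are available when the densities are known? Are additional comparisons safe, although the bound increases with $N$?

A bound in $d_K$ alone cannot settle the first question. For $\beta$-Hölder densities on $[0,1]$, interpolation gives $\|P-Q\|_1\le C\,d_K(P,Q)^{\beta/(\beta+1)}$. The bound above then yields the $L_1$-rate $n^{-\beta/(2\beta+3)}$. Even a $d_K$-error of $n^{-1/2}$ yields only $n^{-\beta/(2\beta+2)}$, whereas the minimax rate is $n^{-\beta/(2\beta+1)}$.

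The gap is closed by using the simulation noise. On the line, the best of $e^{Ck}$ samples from a good input follows the data to within order $1/\sqrt{nk}$, far below $n^{-1/2}$. A competing input can do as well only through a large deviation, whose cost is a Kullback–Leibler divergence. Thus a comparison made in a weak distance selects in a strong one. For *i.i.d.* observations this leads to three results.

a) Suppose one sufficiently replicated input is close to the truth. With no other assumption on the model, the error splits into a part of order $\sqrt{\ln N/n}$ *in $L_1$* and a part whose $d_K$-size has the order of the matching tolerance (Proposition 6.1). Entropy rates in $L_1$ follow when the densities admit piecewise polynomial approximations.

b) For Hölder densities on $[0,1]$ and every budget $N\ge n^C$, matching with a suitable design is minimax, up to constants, among all estimates of $\theta$ that make $N$ calls (Proposition 6.2). The classical minimum $d_K$ estimate need not attain the minimax rate (Proposition 3.1).

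c) Suppose the log-likelihood ratios are smooth and the replications decrease with the complexity of the input. Then, beyond a threshold, the Hellinger error obeys one oracle bound *for every* $N$ (Proposition 6.3). Adaptation to unknown smoothness follows, with no tolerance, bandwidth or summary statistic to select.

The closest work is Nguyen (2026), who obtains nonparametric minimax rates for Approximate Bayesian Computation (ABC). His summaries are built for the model, their number is tuned to a known smoothness, and the simulation budget is shown to be sufficient but not necessary. For ABC without summaries, Bernton *et al.* (2019) and Legramanti *et al.* (2025) prove concentration in the distance used for matching. Frazier (2020) considers tolerances $o(n^{-1/2})$ for Euclidean parameters.

Györfi *et al.* (1996) and Kůs (2004) obtain $L_1$-results for minimum $d_K$ estimates in families where $d_K$ controls $L_1$. Devroye and Lugosi (2001) and Chan *et al.* (2014) obtain optimal $L_1$-rates by changing the distance to a supremum over richer sets, chosen for the model. Here the distance remains $d_K$.

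Several tools are borrowed. The entropy inequality in Lemma 4.1 is due to Csiszár (1984), and Miller and Dunson (2019) use large deviations in a related way for coarsened likelihoods. The link between quantization and randomly centered small balls is studied for Gaussian measures by Dereich and Lifshits (2005). The reduction of orthants to intervals in a few orderings comes from discrepancy theory (Bohus, 1990). Complexity weights on nets follow Barron and Cover (1991) and Ghosal *et al.* (2008).

Sections 2–4 describe the estimates and the mechanism. Examples are in section 5, the main results in section 6 and the proofs in section 7.

## 2 From Discretizations to Matching Designs

The data $\mathbf X=(X_1,\dots,X_n)$, $n\ge3$, are *i.i.d.* with law $P$ on $R^d$. Unless stated, $P$ need not be one of the $P_\theta$. The empirical measure of a sample $\mathbf Y$ is $\hat P_{\mathbf Y}$, $Qg=\int g\,dQ$, and $d_K(P,Q)=\sup_x|P(-\infty,x]-Q(-\infty,x]|$.

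**Definition 2.1** *A design is a finite set $\Theta^*\subseteq\Theta$ with integers $N_\theta\ge0$, $\sum_\theta N_\theta\le N$. For each $\theta\in\Theta^*$, $N_\theta$ i.i.d. samples of size $n$ are drawn from $P_\theta$, all independent of each other and of $\mathbf X$. A simulated $\mathbf Y$ is an $\epsilon$-match if $d_K(\hat P_{\mathbf Y},\hat P_{\mathbf X})\le\epsilon$.*

*The Minimum Matching Distance Estimate (MMDE), $\hat\theta$, is the input of the sample nearest to $\mathbf X$, with ties among samples broken uniformly at random. A Maximum Matching Support Probability Estimate (MMSPE) is an input with the largest number of $\epsilon$-matches. It exists when there is at least one match.*

With $N_\theta=N_{rep}$ for all $\theta$, these are the estimates of Yatracos (2021), except that tied inputs are not averaged.

Write $\|P-Q\|_1=\int|p-q|$, $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, $KL(P\|Q)=\int p\ln(p/q)$ and $\chi^2(P\|Q)=\int p^2/q-1$. The following standard inequalities are used throughout:
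$$\|P-Q\|_1\le\min\{2H,\sqrt{2KL},\sqrt{\chi^2}\},\qquad H^2\le KL\le\chi^2. \tag{1}$$
Put
$$\ell=(\ln n)^{3(d-1)/2},\qquad \epsilon_k=\frac{\ell}{\sqrt{nk}}, \tag{2}$$
so that $\ell=1$ for real observations. Positive constants $C,c$ may change from line to line. They depend on $d$ and on the fixed constants in each statement, such as $\beta,L,s,\gamma,A,\lambda$, but not on $n,N,k$ or $P$.

**Definition 2.2** *For bounded measurable $g$, $V(g)$ is the smallest $v\in[0,\infty]$ such that $|Rg-R'g|\le v\,d_K(R,R')$ for all probabilities $R,R'$ on $R^d$.*

$V$ is a seminorm, and $V(1_B)\le2^d$ for every rectangle $B$, by inclusion–exclusion. If $h$ is a polynomial of degree at most $s$ and $B$ is a bounded rectangle with volume $|B|>0$, then
$$V(h1_B)\le C\sup_B|h|\le \frac{C'}{|B|}\int_B|h|. \tag{3}$$
Indeed, rescale $B$ to the unit cube. Each monomial restricted to the cube is a mixture of indicators of rectangles, and all norms on these polynomials are equivalent.

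## 3 The Minimum Distance Method in $L_1$

Let $\mathcal H(\beta,L)$ be the densities on $[0,1]$ with Hölder norm of order $\beta$ at most $L$; $\beta>0$, $L>1$. The estimate of Wolfowitz (1957) compares $\hat P_{\mathbf X}$ with the exact $P_\theta$. It might be regarded as the ideal that matching approximates, but it can miss the minimax rate by a power of $n$.

**Proposition 3.1** *There are $c>0$ and a countable model in $\mathcal H(\beta,L)$, containing the uniform law $P$, with the following property. If $\tilde\theta$ minimizes $d_K(P_\theta,\hat P_{\mathbf X})$ over the model up to $o(n^{-1/2})$, then for all large $n$,*
$$\Pr\big[\|P_{\tilde\theta}-P\|_1\ge c\,n^{-\beta/(2\beta+2)}\big]\ge0.9 .$$

In the same model, MMDE with the design of Proposition 6.2 attains $n^{-\beta/(2\beta+1)}$.

## 4 The Matching Support Probability

Given $\mathbf X$, the matching support probability of a law $Q$ is
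$$M_Q(\epsilon)=Q^n\{\mathbf y: d_K(\hat P_{\mathbf y},\hat P_{\mathbf X})\le\epsilon\}.$$
It is denoted $M_\theta$ when $Q=P_\theta$. The first result describes the laws that are able to match.

**Lemma 4.1** *Assume $M_Q(\epsilon)>0$. Let $R$ be the law of $Y_1$ when $\mathbf Y\sim Q^n$ is conditioned to be an $\epsilon$-match. Then*
$$d_K(R,\hat P_{\mathbf X})\le\epsilon,\qquad n\,KL(R\|Q)\le-\ln M_Q(\epsilon). \tag{4}$$
*If $dQ=e^f dQ_0$ for a probability $Q_0$ and a bounded $f$, then*
$$\ln\frac{M_Q(\epsilon)}{M_{Q_0}(\epsilon)}\le n\,Rf. \tag{5}$$

The second result shows that laws near $P$ do match, at tolerances below $n^{-1/2}$ once $k$ is large. Let $\rho(P,P')$ be $d_K(P,P')$ when $d=1$, and $\frac12\|P-P'\|_1$ when $d\ge2$.

**Proposition 4.1** *There is $C_0=C_0(d)\ge1$ such that, for any laws $P,P',Q$ on $R^d$, each of the following holds with probability at least $1-Cn^{-2}$.*

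*a) If $(\ln n)^d\le k\le n$ and $n\chi^2(P\|Q)\le k$, then $M_Q(C_0\epsilon_k)\ge e^{-C_0k}$.*

*b) If $(\ln n)^d\le k\le n/(\ln n)^2$, $n\chi^2(P'\|Q)\le k$ and $\rho(P,P')\le\delta$, then $M_Q(C_0(\delta+\epsilon_k))\ge e^{-C_0k}$.*

## 5 Applications

The examples follow from section 6 and are verified in the Appendix. Each bound holds with probability at least $1-C/n$, uniformly over $P$ in the class. A *net* of a class is a subset of it, of smallest cardinality, that approximates all its elements within the stated radius. The sampler is assumed able to generate the laws in the design.

**Example 5.1** (Shape constraints.) Consider the decreasing densities on $[0,1]$ bounded by $L$, with $a_n=n^{-1/3}$. Alternatively, consider the log-concave densities on $R$ with mean in $[-L,L]$ and variance in $[1/L,L]$, with $a_n=n^{-2/5}$. Use a Hellinger net of radius $a_n$ and $N_{rep}=\lceil\exp(Cna_n^2)\rceil$, with $C$ large. Then $\|P_{\hat\theta}-P\|_1\le C'a_n$, the known minimax order in each case.

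**Example 5.2** (An exponent free of the dimension.) Consider the densities $p(x)=\mu([0,x])$ on $[0,1]^d$, where $\mu$ is a signed measure with total variation at most $L$ and $p\ge1/L$. Use an $L_2$-net of radius $n^{-1/3}$ and $N_{rep}=\lceil\exp(Cn^{1/3})\rceil$, with $C$ large. Then $\|p_{\hat\theta}-p\|_2\le C'n^{-1/3}(\ln n)^{C'}$, for every $d$.

**Example 5.3** (Unknown smoothness.) Let $\Pi_i$ be the $L_2$-projection on the functions that are polynomials of degree at most $s$ on each of the $2^{id}$ dyadic cubes of $[0,1)^d$. For $0<\beta_0\le\beta\le s+1$, let
$$\mathcal S_\beta=\{p:\ \|\ln p\|_\infty\le L,\ \ \|\ln p-\Pi_i\ln p\|_\infty\le L2^{-i\beta}\ \text{for all } i\ge0\}.$$
For $L$ large, $\mathcal S_\beta$ contains any given ball of $\beta$-Hölder densities with a common positive lower bound.

For $b=\beta_0,\ \beta_0+1/\ln n,\ \beta_0+2/\ln n,\dots$ not exceeding $s+1$, put $k_b=n^{d/(2b+d)}$. Take a net of $\mathcal S_b$ of radius $\sqrt{k_b/n}$ for the supremum distance between log-densities. If $\beta_0\le d/2$, replace each $p$ in this net by the density proportional to $\exp(\Pi_i\ln p)$, where $i$ is the least integer with $2^{id}\ge k_b$. Let $\Theta^*$ be the union of the nets. Give the elements of the $b$-th net the complexity $J_\theta=Ck_b$, with $C$ large, using the smallest value for repeated elements.

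With the replications of Proposition 6.3 b), the design does not depend on $\beta$. For every $\beta\in[\beta_0,s+1]$ and $P\in\mathcal S_\beta$,
$$H(P_{\hat\theta},P)\le C\,n^{-\beta/(2\beta+d)}, \tag{6}$$
which is the minimax order, with no logarithmic factor. For $d=1$, (6) holds for *all* $N\ge\exp(Cn^{1/(2\beta+1)})$. For $d\ge2$, it holds for all $N\ge\exp(Cn^{d/(2\beta_0+d)}(\ln n)^C)$.

**Remark 5.1** Matching distances, $L_1$ and $H$ are unchanged by strictly increasing transformations of the coordinates. The $L_1$ and Hellinger bounds therefore persist when the data and all simulations pass through the same unknown transformation of this kind.

## 6 Rates of Convergence in Strong Distances

### 6.1 Assumptions and Results

($\mathcal A1$) *One good input.* There are $\theta_0\in\Theta^*$, a law $P'$, $\delta\ge0$ and $k\in[(\ln n)^d,\,n/(\ln n)^2]$ such that $n\chi^2(P'\|P_{\theta_0})\le k$ and $\rho(P,P')\le\delta$.

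($\mathcal A2$) *Piecewise polynomial approximation.* $P$ and the $P_\theta$, $\theta\in\Theta^*$, have Lebesgue densities. Each $p_\theta-p$ is within $a$ in $L_1$ of a function that is a polynomial of degree at most $s$ on each of at most $m$ disjoint bounded rectangles, and is zero elsewhere. The rectangles may depend on $\theta$ and $P$.

($\mathcal A3$) *Smooth log-likelihood ratios.* There are $\gamma\in[1/2,1]$, $A\ge1$ and complexities $J_\theta\ge1$, with $\sum_{\theta\in\Theta^*}e^{-J_\theta}\le1$, having the following property. For $\theta,\theta'\in\Theta^*$, $dP_\theta=e^fdP_{\theta'}$ with $f$ bounded. With $J=\max(J_\theta,J_{\theta'})$, for every real $m\ge J$ there is $g$ such that
$$\|f-g\|_\infty+\frac{V(g)}m\le A\Big(\frac Jm\Big)^\gamma\Big(H(P_\theta,P_{\theta'})+\sqrt{\frac Jn}\Big). \tag{7}$$

($\mathcal A1$) covers $\chi^2$-nets, with $P'=P$, and $d_K$-nets on the line, with $P'=P_{\theta_0}$. It also covers Hellinger nets, as in the verification of Example 5.1. A sufficient condition for ($\mathcal A3$) is in Lemma 7.4.

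Proposition 6.1 uses only ($\mathcal A1$), and ($\mathcal A2$) converts it into an $L_1$-rate. Proposition 6.2 shows that this rate is optimal for Hölder densities on the line. Under ($\mathcal A3$), Proposition 6.3 removes the dependence on $N$.

### 6.2 Upper bounds in $L_1$

**Proposition 6.1** *Assume ($\mathcal A1$) and $N_{\theta_0}\ge e^{2C_0k}$, and fix $\epsilon\ge C_0(\delta+\epsilon_k)$. With probability at least $1-C/n$ an $\epsilon$-match exists, and for every input $\theta$ with an $\epsilon$-match there are laws $R,R_0$ such that*
$$H^2(P_\theta,R)\le\frac{2\ln N}n,\qquad d_K(R,R_0)\le2\epsilon,\qquad H^2(R_0,P')\le\frac{Ck}n. \tag{8}$$
*On this event, for all such $\theta$ and all bounded measurable $g$,*
$$|P_\theta g-Pg|\le C\sqrt{\frac{\ln N}n}\,\|g\|_\infty+3\epsilon\,V(g). \tag{9}$$
*In particular, (8) and (9) hold for MMDE and for MMSPE at tolerance $\epsilon$.*

**Corollary 6.1** *If ($\mathcal A2$) also holds, then on the same event and for the same inputs,*
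$$\|P_\theta-P\|_1\le C\Big(a+\sqrt{\frac{\ln N}n}+m\epsilon\Big). \tag{10}$$

**Remark 6.1** Let $d=1$, let $\ln N$ have order $k$, and let $\epsilon$ have order $\epsilon_k$. Then (9) bounds $|P_{\hat\theta}(S)-P(S)|$ by $C\sqrt{\ln N/n}$ for *all unions $S$ of $k$ intervals*. This is the order obtained by Yatracos (2021) for half-lines. When $m\le Ck$ and $a\le C\sqrt{k/n}$, (10) extends it to all Borel sets.

**Remark 6.2** On the line, both kinds of error in (8) do occur among the inputs that match. By Proposition 4.1 b), any law obtained from $P$ by a $d_K$-perturbation of size $\epsilon_k$, followed by a $\chi^2$-perturbation of size $k/n$, is likely to match at tolerance $2C_0\epsilon_k$ within $e^{2C_0k}$ replications. Mutually singular laws can be arbitrarily close in $d_K$, so an $L_1$-bound for all matching inputs needs some condition such as ($\mathcal A2$).

### 6.3 The minimax rate for a given number of comparisons

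Let $\mathcal N(a)$ be the smallest number of $d_\Theta$-balls of radius $a$ covering $\Theta$. A DGE has *type* $(\beta,L)$ if
$$p_\theta\in\mathcal H(\beta,L),\qquad d_K(P_\theta,P_{\theta'})\le d_\Theta(\theta,\theta'),\qquad \ln\mathcal N(a)\le La^{-1/(\beta+1)}\quad(a>0). \tag{11}$$
The user knows $(\Theta,d_\Theta)$, $\beta$ and $L$, but has only sampling access to $\theta\mapsto P_\theta$. Every subset of a Hölder ball, with $d_\Theta=d_K$, has this type for $L$ large (Kolmogorov and Tikhomirov, 1961). Put
$$r(n,N)=(\ln N)^{-\beta}+n^{-\beta/(2\beta+1)}.$$

**Proposition 6.2** *a) Let $N\ge n^{2C_0+2}$. In every DGE of type $(\beta,L)$ there is a design with equal replications and at most $N$ samples, determined by $(\Theta,d_\Theta),\beta,L,n,N$, for which*
$$\sup_\theta E_\theta\|P_{\hat\theta}-P_\theta\|_1\le C\,r(n,N).$$

*b) For all $n,N\ge3$ there is a space $(\Theta,d_\Theta)$ with the following property. Let $\tilde\theta\in\Theta$ be any estimate, possibly randomized, that calls the sampler at no more than $N$ sequentially chosen inputs. Then for some DGE of type $(\beta,L)$ on this space,*
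$$\sup_\theta E_\theta\|P_{\tilde\theta}-P_\theta\|_1\ge c\,r(n,N).$$

Thus $\ln N$ of order $n^{1/(2\beta+1)}$ is sufficient for matching to attain the rate available with known densities. In the worst case, it is necessary for any method that returns a parameter.

### 6.4 Upper bounds for arbitrarily many comparisons

**Proposition 6.3** *Assume ($\mathcal A3$). There is $\lambda_0=\lambda_0(d,\gamma,A)\ge1$ such that the following hold for each fixed $\lambda\ge\lambda_0$ and every law $P$.*

*a) Suppose $\ell\max_\theta J_\theta\le n/\ln n$. Let*
$$N_\theta=\lfloor Ne^{-\lambda\ell J_\theta}\rfloor,\qquad K=\min_{\theta\in\Theta^*}\{n\chi^2(P\|P_\theta)+\ell J_\theta\}+(\ln n)^d. \tag{12}$$
*Then for every $N\ge e^{CK}$,*
$$\Pr\Big[H^2(P_{\hat\theta},P)>\frac{CK}n\Big]\le\frac Cn. \tag{13}$$

*b) Suppose $\gamma>1/2$ and $K^*=\ell^{2\gamma/(2\gamma-1)}\max_\theta J_\theta\le n/\ln n$. Replace $\ell$ by $1$ in (12). Then (13) holds for every $N\ge e^{C(K+K^*)}$.*

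*c) In the setting of a), fix any $\epsilon\le c\,\epsilon_K$. The probability that an MMSPE exists and has squared Hellinger error above $CK/n$ is at most $C/n$.*

**Remark 6.3** The power of $\ln n$ in $\ell$ is not claimed to be optimal for $d\ge2$. Dependent observations are not covered, nor is the estimate that minimizes the *mean* matching distance.

## 7 Appendix

**Proof of Lemma 4.1:** Let $\mu$ be the conditional law of $\mathbf Y$. It is exchangeable, so $R=E_\mu\hat P_{\mathbf Y}$. Convexity of $d_K$-balls gives the first part of (4). Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence
$$-\ln M_Q(\epsilon)=KL(\mu\|Q^n)\ge n\,KL(R\|Q).$$
Finally, $M_{Q_0}(\epsilon)/M_Q(\epsilon)=E_\mu\exp\{-\sum_i f(Y_i)\}\ge e^{-nRf}$ by Jensen's inequality. □

**Lemma 7.1** *Let $d=1$ and $\ln n\le j\le n$. For every $P$ there is a family of at most $e^{Cj}$ functions such that, with probability at least $1-Cn^{-3}$, the empirical c.d.f. is uniformly within $5/\sqrt{nj}$ of one of them.*

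**Proof:** By composition with the c.d.f. of $P$, it suffices to treat the uniform law. Let $\nu(t)$ be a Poisson process with rate $n$. Put $W(t)=\nu(t)-nt$ and $a=\sqrt{n/j}\ge1$. Let $\tau_0=0$ and
$$\tau_i=\min\big\{\tau_{i-1}+1/j,\ \inf\{t>\tau_{i-1}:|W(t)-W(\tau_{i-1})|\ge a\}\big\}.$$
The variables $G_i=j(\tau_i-\tau_{i-1})$ are *i.i.d.* in $(0,1]$. Kolmogorov's maximal inequality gives $\Pr[G_i\le u]\le nu/(ja^2)=u$ for $u<1$. Hence $Ee^{-G_i}\le1-e^{-1}$ and $EG_i^{-1/2}\le2$. Take $m=\lceil Cj\rceil$, with $C$ a large absolute constant. By Markov's inequality, outside an event of probability $2e^{-5j}$,
$$\tau_{m-1}>1,\qquad\sum_{i\le m}\ln(1/G_i)\le4m. \tag{14}$$

Assume (14). Let $b_i=\lceil\log_2(1/G_i)\rceil$, so that $\sum_{i\le m}b_i\le7m$. The interval $[\tau_{i-1},\tau_i)$ contains a multiple of $2^{-b_i}/j$; let $t_i$ be the smallest. Then $t_1=0$, $t_m>1$ and $0<t_{i+1}-t_i\le2/j$. The jumps of $W$ have size one, so
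$$|W(t)-W(t_i)|\le3a+1\le4a,\qquad t\in[t_i,t_{i+1}].$$
Put $z_i=\lfloor W(t_i)/a\rfloor$. Then $z_1=0$ and $|z_{i+1}-z_i|\le4$. The function equal to $t+az_i/n$ on $[t_i,t_{i+1})$ is within $5a/n=5/\sqrt{nj}$ of $\nu(t)/n$ on $[0,1]$.

It remains to count these functions. There are at most $2^{8m}$ sequences $(b_i)$. Given $t_i$ and $b_{i+1}$, there are at most $2^{b_{i+1}+1}$ values for $t_{i+1}$, so each $(b_i)$ allows at most $2^{8m}$ sequences $(t_i)$. There are at most $9^m$ sequences $(z_i)$. The total is at most $e^{Cj}$.

Given $\nu(1)=n$, the function $\nu/n$ on $[0,1]$ is a uniform empirical c.d.f. This condition has probability at least $1/(e\sqrt n)$, so (14) fails conditionally with probability at most $2e\sqrt n\,e^{-5j}\le Cn^{-3}$. □

**Lemma 7.2** *Let $(\ln n)^d\le k\le n$. For every $P$ on $R^d$ there are at most $e^{Ck}$ $d_K$-balls of radius $C\epsilon_k$, centered at empirical measures, whose union contains $\hat P_{\mathbf X}$ with probability at least $1-Cn^{-2}$.*

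**Proof:** It suffices to approximate the empirical c.d.f. by one of $e^{Ck}$ arbitrary functions, since doubling the radius moves the centers to empirical c.d.fs. For $d=1$ this is Lemma 7.1.

Let $d\ge2$. Represent each observation through the marginal quantile functions of a vector $U$ with uniform marginals. The empirical c.d.f. of $\mathbf X$ is that of the $U$-sample composed with the marginal c.d.fs, so it suffices to treat the $U$-sample.

Let $q=\lceil4\log_2n\rceil$ and $S=(q+1)^{d-1}$. For each of the $S$ vectors $l\in\{0,\dots,q\}^{d-1}$, number the dyadic boxes in $[0,1)^{d-1}$ with sides $2^{-l_1},\dots,2^{-l_{d-1}}$. Let $T_l(u)$ be $u_d$ plus the number of the box containing $(u_1,\dots,u_{d-1})$. Up to null sets, the product of such a box with $[0,v]$ is the inverse image under $T_l$ of an interval.

Expand the first $d-1$ coordinates of $u$ in binary, to $q$ places. This writes the orthant $[0,u]$ as a disjoint union of at most one such product for each $l$, and a remainder. The remainder lies in $d-1$ dyadic coordinate slabs of width $2^{-q}$. With probability at least $1-dn^22^{-q}\ge1-dn^{-2}$, no such slab contains two observations.

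Apply Lemma 7.1 to each of the $S$ real samples $T_l(U_1),\dots,T_l(U_n)$, with $j=k/(\ln n)^{d-1}$. The $S$ approximating functions determine the empirical measure of every orthant to within
$$\frac{10S}{\sqrt{nj}}+\frac dn\le C\epsilon_k.$$
There are at most $e^{CSj}\le e^{C'k}$ choices, and the failure probability is at most $CSn^{-3}+dn^{-2}\le C'n^{-2}$. □

**Proof of Proposition 4.1:** a) Make the balls of Lemma 7.2 disjoint, as sets of samples. The resulting cells with $P^n$-probability below $n^{-2}e^{-Ck}$ have total probability at most $n^{-2}$. So with probability at least $1-C'n^{-2}$, $\mathbf X$ lies in a cell $D$ of diameter at most $2C\epsilon_k$ with $P^n(D)\ge e^{-(C+2)k}$. By the Cauchy–Schwarz inequality,
$$Q^n(D)\ge\frac{P^n(D)^2}{(1+\chi^2(P\|Q))^n}\ge e^{-(2C+5)k}.$$

b) We couple $\mathbf X$ with $\mathbf X'\sim P'^n$ so that, with probability at least $1-Cn^{-2}$,
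$$d_K(\hat P_{\mathbf X},\hat P_{\mathbf X'})\le C\delta',\qquad \delta'=\delta+\frac{\ln n}n. \tag{15}$$
For $d\ge2$, use a maximal coupling of each pair of observations, and Chernoff's bound for the number of unequal pairs.

For $d=1$, apply the two quantile functions to the same uniform variables. At any point, the two empirical c.d.fs differ by the proportion of these variables in an interval of length at most $\delta$. Cover $[0,1]$ by at most $n$ consecutive intervals of length $\delta'$. By Chernoff's bound, each holds at most $Cn\delta'$ variables, except with probability $n^{-3}$. This gives (15).

Apply a) to $\mathbf X'$, note that $\ln n/n\le\epsilon_k$, and enlarge $C_0$. □

**Proof of Proposition 6.1:** Condition on $\mathbf X$ in the event of Proposition 4.1 b), so that $M_{\theta_0}(\epsilon)\ge e^{-C_0k}$. The input $\theta_0$ fails to match with probability at most $\exp(-e^{C_0k})\le1/n$. The probability that some input with $M_\theta(\epsilon)<1/(nN)$ has a match is also at most $1/n$.

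Outside these events, let $\theta$ have a match. Let $R$ and $R_0$ be the laws in Lemma 4.1 for $P_\theta$ and $P_{\theta_0}$. Since $N\ge n$, (4) gives
$$KL(R\|P_\theta)\le\frac{2\ln N}n,\qquad KL(R_0\|P_{\theta_0})\le\frac{C_0k}n,\qquad d_K(R,R_0)\le2\epsilon.$$
With (1) and ($\mathcal A1$), this proves (8). For (9), write
$$P_\theta-P=[(P_\theta-R)+(R_0-P')]+[(R-R_0)+(P'-P)].$$
The first bracket has $L_1$-norm at most $C\sqrt{\ln N/n}$, because $k\le\ln N$. The integral of $g$ against the second is at most $(2\epsilon+\delta)V(g)\le3\epsilon V(g)$ in absolute value. □

**Proof of Corollary 6.1:** Let $h$ be the approximation of $p_\theta-p$ in ($\mathcal A2$). On each of its rectangles $B$ with $\int_B|h|>0$, put $g=h/\sup_B|h|$, and put $g=0$ elsewhere. Then $\|g\|_\infty\le1$. By (3), $V(g)\le Cm$, and with the Cauchy–Schwarz inequality, $\int gh\ge c\|h\|_1$. Therefore
$$c\,(\|P_\theta-P\|_1-a)\le\int gh\le P_\theta g-Pg+a,$$
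and (9) gives (10). □

**Proof of Proposition 6.2:** a) We may assume $n$ large. Let
$$k=\min\Big\{\frac{\ln N}{2C_0+2},\ n^{1/(2\beta+1)}\Big\},\qquad\delta=(L/k)^{\beta+1},$$
so that $\ln n\le k\le n/(\ln n)^2$. Take a $\delta$-net $\Theta^*$ with at most $e^k$ elements, and $N_{rep}=\lceil e^{2C_0k}\rceil$. The design has at most $e^{(2C_0+2)k}\le N$ samples.

($\mathcal A1$) holds with $P'=P_{\theta_0}$, where $\theta_0$ is the net point nearest to the truth. By Taylor's theorem, ($\mathcal A2$) holds with $m=\lceil k\rceil$ and $a\le Ck^{-\beta}$. Apply (10) with $\epsilon=C_0(\delta+\epsilon_k)$ and with $e^{(2C_0+2)k}$ in place of $N$. The error is at most $C(k^{-\beta}+\sqrt{k/n})\le C'r(n,N)$. The exceptional event adds at most $C/n$ to the risk.

b) Let $\varphi\neq0$ be smooth, supported in $(0,1)$, with integral zero. For $m\ge8$, $\omega\in\{0,1\}^m$ and a small $\kappa>0$, put
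$$p_\omega(x)=1+\kappa m^{-\beta}\sum_{i=1}^m\omega_i\,\varphi(mx-i+1)\in\mathcal H(\beta,L).$$
The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $T\ge2^{m/8}$ words at mutual Hamming distances at least $m/8$. Their densities are at mutual $L_1$-distances at least $cm^{-\beta}$. Their mutual $d_K$-distances all equal one number $\Delta\le m^{-\beta-1}$. Let $\Theta$ consist of $T$ points at mutual distance $\Delta$. Since $\ln T\le m$, every bijection from $\Theta$ to these densities satisfies (11).

Suppose $\ln N\le n^{1/(2\beta+1)}$. Take $m$ of order $\ln N$ with $T\ge2(N+1)$. Draw the bijection uniformly at random, fix one of the densities, and let $\theta$ be its label. The data are independent of the bijection. Even if each call reveals the density at that input, $\theta$ remains uniform among the uncalled inputs until it is called. Counting $\tilde\theta$ as one more call, $\Pr[\tilde\theta=\theta]\le(N+1)/T\le1/2$. The average risk is therefore at least $cm^{-\beta}/2$.

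Otherwise, take $m=\lceil16n^{1/(2\beta+1)}\rceil$ and fix any bijection, which may be revealed. Any two laws of $\mathbf X$ have relative entropy at most $C\kappa^2nm^{-2\beta}\le C\kappa^2m$. For $\kappa$ small, Fano's inequality bounds the maximal error probability below by a positive constant. The risk is again at least $cm^{-\beta}$. In both cases $m^{-\beta}$ has the order of $r(n,N)$. □

The next lemma replaces the union bound over samples by a bound that involves only *ratios* of replications.

**Lemma 7.3** *Condition on $\mathbf X$. Let $\theta\ne\theta_0$ and $N_{\theta_0}\ge1$, and assume $M_\theta(\epsilon)\le bM_{\theta_0}(\epsilon)$ for all $\epsilon\le\bar\epsilon$. Each of the following events has probability at most $2bN_\theta/N_{\theta_0}$:*

*i) an $\bar\epsilon$-match exists and $\hat\theta=\theta$;*

*ii) $\theta$ is an MMSPE, for a fixed $\epsilon\le\bar\epsilon$.*

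**Proof:** i) Break ties by attaching independent uniform marks to the samples. Let $\psi(t)$ be the probability that a sample at distance $t$ from $\mathbf X$ beats all $N_{\theta_0}$ samples from $\theta_0$. On the possible distances $0,1/n,\dots,1$, the function $\psi(t)1\{t\le\bar\epsilon\}$ is nonincreasing. It is thus a nonnegative combination of indicators $1\{t\le\epsilon\}$, $\epsilon\le\bar\epsilon$. Its mean for a sample from $\theta$ is therefore at most $b$ times its mean for an additional sample from $\theta_0$. The latter mean is at most $1/(N_{\theta_0}+1)$, by symmetry. Sum over the $N_\theta$ samples.

ii) We may assume $M_\theta(\epsilon)>0$. The numbers of matches, $S_\theta$ and $S_{\theta_0}$, are independent binomial variables. Hence
$$\Pr[S_\theta\ge\max(S_{\theta_0},1)]\le ES_\theta\cdot E\frac2{S_{\theta_0}+1}\le\frac{2N_\theta M_\theta(\epsilon)}{N_{\theta_0}M_{\theta_0}(\epsilon)}.\qquad\square$$

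**Proof of Proposition 6.3:** We may assume that $n$ is large. Since $H^2\le2$, we may also assume that $K/n$ is below any given constant. Let $\theta_0$ attain the minimum in (12). Use the subscript $0$ for $\theta_0$, and write $\chi^2=\chi^2(P\|P_0)$ and $\hat P=\hat P_{\mathbf X}$.

*Step 1: an event for the data.* A constant $B\ge1$ and a number $k\ge K$, of the form $n2^{-i}$ with $i\ge0$, are chosen below. Let $\mathcal J=\{k,2k,4k,\dots,n\}$. For $\theta\in\Theta^*$, take $f$ and $J$ from ($\mathcal A3$) with $\theta'=\theta_0$, and write $H=H(P_\theta,P_0)$.

For $j\in\mathcal J$ with $j\ge B\ell J$, take $g$ from (7) with $m=j/\ell$. Put
$$h=f-g,\qquad\tau=(\ell J/j)^\gamma\le B^{-1/2},\qquad u=A\tau\big(H+\sqrt{J/n}\big).$$
Then $\|h\|_\infty\le u$ and $V(g)\le uj/\ell$. With probability at least $1-C/n$, the following hold simultaneously:
$$M_0(C_0\epsilon_j)\ge e^{-C_0j}\quad\text{for all } j\in\mathcal J, \tag{16}$$
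$$|\hat Ph-Ph|\le u\sqrt{6j/n}\quad\text{for all } \theta \text{ and } j\in\mathcal J \text{ with } j\ge B\ell J, \tag{17}$$
$$n\hat Pf\le-nH^2+2n\chi^2+4J_\theta+4\ln n\quad\text{for all }\theta. \tag{18}$$
Indeed, (16) is Proposition 4.1 a). By Hoeffding's inequality, each instance of (17) fails with probability at most $2e^{-3j}\le2e^{-J_\theta}n^{-2}$. For (18), the Cauchy–Schwarz inequality gives
$$Ee^{n\hat Pf/4}\le\big[(1+\chi^2)P_0e^{f/2}\big]^{n/2}=\big[(1+\chi^2)(1-H^2/2)\big]^{n/2}\le e^{n\chi^2/2-nH^2/4}.$$
So each instance of (18) fails with probability at most $e^{-J_\theta}/n$. Now sum, using $\sum e^{-J_\theta}\le1$ and $|\mathcal J|\le C\ln n$. Condition on $\mathbf X$ satisfying (16)–(18).

*Step 2: the ratio of matching probabilities, at all tolerances.* Let $0\le\epsilon\le C_0\epsilon_k$, and let $j$ be the largest element of $\mathcal J$ with $\epsilon\le C_0\epsilon_j$. By (16),
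$$j=n\qquad\text{or}\qquad M_0(\epsilon)\ge e^{-2C_0j}. \tag{19}$$
Suppose $M_\theta(\epsilon)>0$. Then $M_0(\epsilon)>0$, and we put $Z=\ln[M_\theta(\epsilon)/M_0(\epsilon)]$. We claim that, for a suitable $B$,
$$Z\le-\tfrac12nH^2+C(n\chi^2+\ln n+J+\tau^2j)\qquad\text{when } j\ge B\ell J. \tag{20}$$

We may assume $Z\ge-nH^2$. Let $R$ be the law in Lemma 4.1 for $P_\theta$. If $j<n$, (4) and (19) give $KL(R\|P_\theta)\le2C_0j/n+H^2$. Hence
$$\|R-P_\theta\|_1\le C\big(\sqrt{j/n}+H\big),$$
and this is trivially true if $j=n$. By (5),
$$\frac Zn\le\hat Pf+(R-\hat P)g+(R-P_\theta)h+(P_\theta-P_0)h+(P_0-P)h+(P-\hat P)h.$$
By (4), the second term is at most $\epsilon V(g)\le C_0u\sqrt{j/n}$. Also $\|P_\theta-P_0\|_1\le2H$ and $\|P_0-P\|_1\le\sqrt{j/n}$. With (17),
$$Z\le n\hat Pf+C_1A\tau\big(\sqrt nH+\sqrt J\big)\big(\sqrt nH+\sqrt j\big), \tag{21}$$
where $C_1$ depends only on $d$. Choose $B$ so that $C_1AB^{-1/2}\le1/4$. The term in $nH^2$ in the last product of (21) is then at most $nH^2/4$. Its three other terms add up to at most $nH^2/4+C(J+\tau^2j)$. With (18), this proves (20).

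If instead $j<B\ell J$, then $j<n$, because $\ell J\le n/\ln n$. Then (19) gives
$$Z\le2C_0j\le2C_0B\ell J. \tag{22}$$

*Step 3: part a).* Take the smallest admissible $k\ge2BK$, so that $k\le4BK$. Let $b_\theta$ be the least number with $M_\theta(\epsilon)\le b_\theta M_0(\epsilon)$ for all $\epsilon\le C_0\epsilon_k$. Since $\gamma\ge1/2$, $\tau^2j\le\ell J$ in (20). For $N\ge e^{CK}$ with $C$ large, $N_0\ge e^{2C_0k}$ and
$$N_\theta/N_0\le2e^{-\lambda\ell(J_\theta-J_0)}.$$

Suppose first that $\ell J_\theta>2K$. Then $J=J_\theta>2J_0$, and both (20) and (22) give $Z\le C_2\ell J_\theta$, with $C_2$ independent of $\lambda$. For $\lambda\ge2C_2+4$,
$$b_\theta N_\theta/N_0\le2e^{-2\ell J_\theta}\le2e^{-J_\theta}/n.$$

Suppose next that $\ell J_\theta\le2K$. Then $j\ge k\ge B\ell J$, so (20) applies at every tolerance and
$$b_\theta N_\theta/N_0\le2\exp\{-nH^2/2+(C+\lambda)K-J_\theta\}. \tag{23}$$
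This is at most $2e^{-J_\theta}/n$ when $nH^2>C_3K$, where $C_3=2(C+\lambda+1)$.

By (16), a $C_0\epsilon_k$-match exists except with probability $1/n$. Sum the bounds of Lemma 7.3 i) over the inputs with $nH^2>C_3K$. This gives $\Pr[nH^2(P_{\hat\theta},P_0)>C_3K\mid\mathbf X]\le5/n$. Since $nH^2(P_0,P)\le n\chi^2\le K$, (13) follows.

*Step 4: parts b) and c).* For b), take the smallest admissible $k\ge\max(K,BK^*)$. Then (20) applies to every $\theta$ and every $j\in\mathcal J$, and
$$\tau^2j=\ell J\,(\ell J/j)^{2\gamma-1}\le J.$$
Thus $Z\le-nH^2/2+C(K+J_\theta)$. For $N\ge e^{C'(K+K^*)}$ with $C'$ large, again $N_0\ge e^{2C_0k}$, and $N_\theta/N_0\le2e^{\lambda K-\lambda J_\theta}$. So (23) holds for every $\theta$ once $\lambda\ge C+1$, and the proof ends as in Step 3.

For c), take $c=C_0/(2\sqrt B)$, so that $c\,\epsilon_K\le C_0\epsilon_k$ in Step 3, and use Lemma 7.3 ii). □

**Lemma 7.4** *Let $\gamma\in[1/2,1)$, and let the $P_\theta$, $\theta\in\Theta^*$, have densities on $[0,1)^d$ with $\|\ln p_\theta\|_\infty\le L$. Assume $J_\theta\ge1$ and*
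$$\|\ln p_\theta-\Pi_i\ln p_\theta\|_\infty\le L\sqrt{J_\theta/n}\,(J_\theta2^{-id})^\gamma\quad\text{whenever } 2^{id}\ge J_\theta. \tag{24}$$
*Then (7) holds with $A$ depending only on $d,s,L,\gamma$.*

**Proof:** The function $f=\ln p_\theta-\ln p_{\theta'}$ satisfies (24) with $2L$ and $J$ in place of $L$ and $J_\theta$. Also $\|f\|_2\le CH(P_\theta,P_{\theta'})$, since the log-densities are bounded. Let $i_0$ and $i_1$ be the least integers with $2^{i_0d}\ge J$ and $2^{i_1d}\ge m$. Take $g=\Pi_{i_1}f$, and extend $f$ and $g$ by zero outside the cube. Then $\|f-g\|_\infty\le2L\sqrt{J/n}\,(J/m)^\gamma$. By (3),
$$V(\Pi_{i_0}f)\le CJ\|f\|_2,\qquad V(\Pi_if-\Pi_{i-1}f)\le C2^{id}\sqrt{J/n}\,(J2^{-id})^\gamma\quad(i>i_0).$$
Summing the geometric series gives
$$V(g)/m\le C(J/m)\|f\|_2+C(J/m)^\gamma\sqrt{J/n},$$
which implies (7). □

**Verification of Example 5.1:** Let $Q=P_{\theta_0}$ satisfy $H=H(P,Q)\le a_n$, with $a_n^2\le1/8$. Let $P'$ be $P$ conditioned on $G=\{p\le4q\}$. Outside $G$, $(\sqrt p-\sqrt q)^2\ge\max(p/4,q)$. On $G$, $(\sqrt p+\sqrt q)^2\le9q$. Therefore $P(G^c)\le4H^2$ and $\int(p1_G-q)^2/q\le9H^2$. It follows that $\chi^2(P'\|Q)\le9H^2/P(G)^2\le36H^2$. So ($\mathcal A1$) holds with $k=36na_n^2$ and $\delta=4a_n^2\le C\epsilon_k$.

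Bounded decreasing densities have Hellinger entropy at most $C/a$ at radius $a$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). They are within $a$ in $L_1$ of step functions with $C/a$ steps.

The log-concave class has Hellinger entropy at most $Ca^{-1/2}$ (Kim and Samworth, 2016, applied to finitely many affine images of their class). Its members are within $a$ in $L_1$ of piecewise linear functions with $Ca^{-1/2}$ pieces (Diakonikolas *et al.*, 2016).

In both cases $\ln N\le Ck$, and ($\mathcal A2$) holds with $a=2a_n$ and $m\le Ck$. Apply (10). □

**Verification of Example 5.2:** The $L_2$-entropy at radius $a$ of the c.d.fs on $[0,1]^d$ is at most $C/a$ times a power of $\ln(1/a)$ (Blei *et al.*, 2007). Hence $\ln N\le Cn^{1/3}(\ln n)^C$. ($\mathcal A1$) holds with $P'=P$, $\delta=0$ and $k=Ln^{1/3}$.

The function $g=p_{\hat\theta}-p$ is a signed mixture of indicators of rectangles, so $V(g)\le C$. For any laws $R,Q$,
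$$|Rg-Qg|\le2H(R,Q)(Qg^2)^{1/2}+\|g\|_\infty H^2(R,Q).$$
Together with (8), this gives
$$\|g\|_2^2=P_{\hat\theta}g-Pg\le C\Big(\sqrt{\frac{\ln N}n}\,\|g\|_2+\frac{\ln N}n+\epsilon_k\Big),$$
and the claim follows. □

**Verification of Example 5.3:** Choose $i_1$ with $2^{i_1d}$ of the order of a large multiple of $k_b$. For $i\le i_1$, round the polynomial coefficients of $\Pi_i\ln p-\Pi_{i-1}\ln p$, on each cube rescaled to unit size, to precision $c2^{i-i_1}\sqrt{k_b/n}$; here $\Pi_{-1}=0$. Level $i$ contributes at most $C2^{id}(1+i_1-i)$ to the entropy. So the $b$-th net has at most $e^{Ck_b}$ elements, uniformly in $b$, and $\sum e^{-J_\theta}\le1$ when the constant in $J_\theta$ is large.

If $\beta_0>d/2$, (24) holds for any $\gamma\in(1/2,\min(1,\beta_0/d))$, because $k_b^{-b/d}=\sqrt{k_b/n}$. Otherwise the left side of (24) vanishes by construction, the log-densities remain bounded by $3L$, and we take $\gamma=3/4$. By Lemma 7.4, ($\mathcal A3$) holds.

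For $P\in\mathcal S_\beta$, let $b$ be the largest grid value not above $\beta$. Then $P\in\mathcal S_b$ and $k_b\le Cn^{d/(2\beta+d)}$. Some element of the $b$-th net has log-density uniformly within $C\sqrt{k_b/n}$ of $\ln p$, hence $n\chi^2\le Ck_b$. Thus $K\le Cn^{d/(2\beta+d)}$. Apply Proposition 6.3 a) when $d=1$, where the two designs coincide, and b) when $d\ge2$. □

**Proof of Proposition 3.1:** Let $v(x)=x(1-x)$, $\omega_m=2^{m/(\beta+1)}$ and
$$G_m(x)=\kappa2^{-m}v(x)(2+\sin\omega_mx),\qquad m\ge1.$$
The model consists of the uniform c.d.f. and the c.d.fs $x\pm G_m(x)$. For $\kappa$ small, their densities belong to $\mathcal H(\beta,L)$. Moreover,
$$\|G_m\|_\infty\le\kappa2^{-m},\qquad\|G_m'\|_1\ge c2^{-m}\omega_m=c2^{-m\beta/(\beta+1)}. \tag{25}$$
For a bounded function $w$ on $[0,1]$ and $t>0$, define
$$\Psi_t(w)=\|w\|_\infty-\min_{\sigma=\pm1}\max\{\sup(\sigma w-tv),\ \sup(6tv-\sigma w)\}.$$
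This functional is continuous in the supremum norm. Suppose $w$ is continuous, vanishes at $0$ and $1$, and $\sup w\ne\sup(-w)$. Then $\Psi_t(w)>0$ for all small $t$, as is seen by choosing $\sigma$ with $\sup\sigma w=\|w\|_\infty$. A Brownian bridge has these properties almost surely. By Donsker's theorem, there are $t,\eta>0$ such that the uniform empirical process $w_n$ satisfies $\Pr[\Psi_t(w_n)>\eta]\ge0.9$ for all large $n$.

Choose $m$ with $t\le\kappa2^{-m}\sqrt n<2t$, so that $tv\le\sqrt n\,G_m\le6tv$. When $\Psi_t(w_n)>\eta$, one of $x\pm G_m(x)$ is nearer to the empirical c.d.f. than the uniform c.d.f. is, by at least $\eta/\sqrt n$. The triangle inequality then gives $d_K(P_{\tilde\theta},P)\ge\eta/(2\sqrt n)$ for large $n$. Thus $P_{\tilde\theta}$ has c.d.f. $x\pm G_{m'}(x)$ with $\kappa2^{-m'}\ge\eta/(2\sqrt n)$, and (25) completes the proof. □
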